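# Users' shares in energy community games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy community is described by a cooperative game in which the aggregator is a veto player. The fraction of the overall benefit that the most stable allocations leave to the users is studied for concave communities with $m$ time steps. Without admission fees, the least core always contains an allocation that leaves at least $1/(m+2)$ to the users, and this constant is optimal for every $m$. An asymptotically tight bound is also given for balanced games with fees. The nucleolus guarantees the users a fraction that is independent of their number too, but its worst-case value is doubly exponentially small in $m$. When there are several time steps and they are not linked to each other, both worst-case fractions are exactly $1/4$.

## 1. Introduction

This paper concerns the division of the benefit of an energy community between its members and the company that runs it. The setting is the *Energy Sharing Game* (ESG) of Bigi et al. (2025). The *users* exchange energy over $m$ time steps, and no exchange can take place without the *aggregator*. Those authors propose to choose the rewards in the least core, where the smallest margin of a coalition over its worth is as large as possible. For balanced games, they determine the largest reward of the aggregator in the least core. For the smallest one, denoted by $m_a$, they give lower bounds and characterize when it equals the largest.

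These results leave open what the users would ask first: *how much of the benefit are they sure to keep if maximal stability is required?* If the community is concave and there are no fees, competitive prices yield a core allocation that pays nothing to the aggregator, as in market and linear production games (Shapley and Shubik, 1969; Owen, 1975). Hence, whatever the least core or the nucleolus must pay to the aggregator is the cost of their additional stability.

The closest known results suggest an even split. In a big-boss game the nucleolus gives each ordinary player half of its marginal contribution (Muto et al., 1988). In large differentiable monopolistic markets, the asymptotic nucleolus is the center of symmetry of the part of the core that treats the monopolists equally (Einy et al., 1999). However, ESG need not be a big-boss game, and its underlying optimization problems are typically nonsmooth. For general veto games, the nucleolus has been characterized and algorithms are available (Arin and Feltkamp, 1997; Bahel, 2019), but the veto player may take everything. Recent work on linear production and flow games addresses the computation of these solutions (Baïou et al., 2022; Lu et al., 2026). We are not aware of earlier guarantees on the shares in terms of the number of traded goods, which here is $m$.

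We provide such guarantees, for any number of heterogeneous users. Table 1 reports the infimum of the users' fraction of the benefit over concave games without fees. *Separable* means that no storage or load shifting links the time steps.

| Class of games | Best allocation in the least core | Nucleolus |
|---|---|---|
| $m=1$ | $1/3$ | $1/4$ |
| separable, $m\ge 2$ | $1/4$ | $1/4$ |
| general | $1/(m+2)$ | $2^{-2^{m+O(\log m)}}$ |

*Table 1: Worst-case fraction of the benefit left to the users.*

Thus the choice of a point within the least core matters greatly when storage is present. With five time steps, the nucleolus can leave the users less than one millionth of the benefit, while another least core allocation of the same game leaves them all of it.

The least core bound combines uniform prices with the Shapley–Folkman estimate of a duality gap (Starr, 1969; Aubin and Ekeland, 1976). The nucleolus bound rests on a rounding lemma for weighted points. Its proof groups similar players into a few clusters, in the spirit of Grodal (1972). It also adapts a recursion from the study of lattice polytopes with interior lattice points (Hensley, 1983; Lagarias and Ziegler, 1991; Averkov, 2012). The use of Sylvester's sequence for extremal examples comes from the same area (Zaks et al., 1982).

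Sections 2 and 3 recall the solution concepts and the model. Section 4 treats the least core, with and without fees, and Section 5 the nucleolus. Section 6 proves the rounding lemma.

## 2. Preliminaries

Let $(N,v)$ be a game with transferable utility. We write $x(S)=\sum_{i\in S}x_i$ and denote by $M^v(i)=v(N)-v(N\setminus\{i\})$ the *marginal contribution* of player $i$.

The *strong $\varepsilon$-core* $C_\varepsilon(N,v)$ consists of the vectors $x$ with $x(N)=v(N)$ and $x(S)\ge v(S)+\varepsilon$ for all $\emptyset\ne S\subsetneq N$. The *core* is $C_0(N,v)$, and the game is *balanced* if the core is nonempty. The *least core* is $C_{\varepsilon^*}(N,v)$, where $\varepsilon^*$ is the largest $\varepsilon$ such that $C_\varepsilon(N,v)\neq\emptyset$.

The *nucleolus* $\nu$ is the imputation whose excesses $v(S)-\nu(S)$, sorted from the largest, are lexicographically smallest. It belongs to the kernel, and in a balanced game it belongs to the least core (Schmeidler, 1969). If the game is monotonic and all singletons have worth zero, the kernel equals the prekernel (Maschler et al., 1972). Therefore, in such a game any two distinct players $i,j$ satisfy
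$$
\max_{S:\ i\in S,\ j\notin S}\,[v(S)-\nu(S)]=\max_{S:\ j\in S,\ i\notin S}\,[v(S)-\nu(S)].\tag{1}
$$

## 3. The concave Energy Sharing Game

The players are $N=U\cup\{a\}$, where $a$ is the aggregator and $|U|\ge2$. User $i$ chooses $(z_i,y_i)$ in a compact set $D_i$. The vector $z_i$ collects its internal decisions, while $y_i=(y_i^+,y_i^-)\in\mathbb R^m_+\times\mathbb R^m_+$ is the energy it sends and receives. The user has a continuous benefit $f_i$ and pays a fee $c_i\ge0$ to join a coalition. The choice $y_i=0$ is feasible, and $b_i$ denotes the best benefit attainable with it.

For $S\subseteq U$ with $|S|\ge 2$, the worth $v(S\cup\{a\})$ is the maximum of
$$
\sum_{i\in S}[f_i(z_i,y_i)-b_i-c_i]+f_a\Big(\sum_{i\in S}y_i^+\Big)
$$
subject to $(z_i,y_i)\in D_i$ and $\sum_{i\in S}y_i^+=\sum_{i\in S}y_i^-$. Here $f_a$ is the reward for shared energy. All other coalitions have worth zero.

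We call the game *concave* if the following conditions hold. The term refers to the data, not to the set function $v$.

- (A1) Each $D_i$ is convex and each $f_i$ is concave.
- (A2) The reward is linear: $f_a(t)=\gamma^\top t$ for $t\ge 0$.
- (A3) No user gains by sending energy to itself: $f_i(z_i,y_i)+\gamma^\top y_i^+\le b_i$ whenever $(z_i,y_i)\in D_i$ and $y_i^+=y_i^-$.

Only net exchanges matter in a concave game. Let $R_i=\{y_i^+-y_i^-:(z_i,y_i)\in D_i\}$, and for $r\in R_i$ let
$$
u_i(r)=\max\{f_i(z_i,y_i)+\gamma^\top y_i^+:\ (z_i,y_i)\in D_i,\ y_i^+-y_i^-=r\}-b_i .
$$
The set $R_i$ is compact, convex and contains $0$. The function $u_i$ is bounded, concave and upper semicontinuous, with $u_i(0)=0$. In particular, $u_i(\theta r)\ge\theta u_i(r)$ for $\theta\in[0,1]$. For $S\subseteq U$ set
$$
W(S)=\max\Big\{\sum_{i\in S}u_i(r_i):\ r_i\in R_i,\ \sum_{i\in S}r_i=0\Big\}.
$$
Then $W$ is monotonic, it vanishes when $|S|\le 1$, and
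$$
v(S\cup\{a\})\ge W(S)-c(S),\tag{2}
$$
with equality if $|S|\ge2$ or if there are no fees.

The loss caused by the departure of $T\subseteq U$ is denoted by
$$
g(T)=v(N)-v(N\setminus T).
$$
Thus $g(\{i\})=M^v(i)$ and $g(U)=v(N)=M^v(a)$. For $\varepsilon\ge0$, a vector $x$ with $x(N)=v(N)$ belongs to $C_\varepsilon(N,v)$ if and only if
$$
x_i\ge\varepsilon\quad\forall\, i\in U,\qquad x(T)+\varepsilon\le g(T)\quad\forall\,\emptyset\ne T\subseteq U.\tag{3}
$$
Consequently, as in Bigi et al. (2025, Theorem 5), a number $\varepsilon\ge0$ satisfies $\varepsilon\le\varepsilon^*$ if and only if
$$
g(T)\ge\varepsilon(|T|+1)\qquad\forall\,\emptyset\ne T\subseteq U.\tag{4}
$$

The extremal examples mostly belong to the following class.

**Chain ESG.** The users are partitioned into classes $U_1,\dots,U_{m+1}$, and user $i$ can handle up to $\kappa_i>0$ units of energy.

- The members of $U_1$ produce at step 1.
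- For $2\le t\le m$, the members of $U_t$ are batteries that receive energy at step $t-1$ and return it at step $t$.
- The members of $U_{m+1}$ consume at step $m$.

Each consumed unit is worth 1, and there are no other benefits or operating costs. This game is concave, and
$$
W(S)=\min_{1\le t\le m+1}\kappa(S\cap U_t).\tag{5}
$$
For $m=1$ it is the Simple ESG of Bigi et al. (2025).

## 4. The users' share in the least core

For a balanced game and $0\le\varepsilon\le\varepsilon^*$, let $m_a(\varepsilon)=\min\{x_a:x\in C_\varepsilon(N,v)\}$, so that $m_a=m_a(\varepsilon^*)$. Let $\bar c_m=\max\{c(F):F\subseteq U,\ |F|\le m\}$ be the sum of the $m$ largest fees.

**Theorem 1.** *Consider a balanced concave ESG with $m$ time steps.*

*a) For any $0\le\varepsilon\le\varepsilon^*$,*
$$
m_a(\varepsilon)\le|U|\,\varepsilon+(|U|-1)(m\varepsilon+\bar c_m).\tag{6}
$$

*b) If there are no fees, then*
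$$
m_a\le\frac{m+1}{m+2}\,v(N).\tag{7}
$$

*c) For every $m$, neither right-hand side can be multiplied by a constant smaller than one.*

The proof uses allocations that come from a tariff. Energy is traded at a common price vector, each user pays a flat commission, and the reward $\varepsilon$ is guaranteed to everybody. Given $\pi\in\mathbb R^m$, define
$$
\varphi_i(\pi)=\max_{r\in R_i}\,[u_i(r)+\pi^\top r]-c_i,\qquad
\Delta(\pi)=\sum_{i\in U}\max\{\varepsilon,\varphi_i(\pi)\}-v(N).
$$

**Proposition 1.** *Consider a concave ESG and let $0\le\varepsilon\le\varepsilon^*$.*

*a) For any $\pi\in\mathbb R^m$, the allocation*
$$
x_i=\max\{\varepsilon,\ \varphi_i(\pi)-\Delta(\pi)-\varepsilon\}\quad(i\in U),\qquad x_a=v(N)-x(U)\tag{8}
$$
*belongs to $C_\varepsilon(N,v)$ and satisfies $x_a\le|U|\varepsilon+(|U|-1)\Delta(\pi)$.*

*b) $\inf_\pi\Delta(\pi)\le m\varepsilon+\bar c_m$.*

*Proof.* a) Put $w_i=\max\{\varepsilon,\varphi_i(\pi)\}$ and $\Delta=\Delta(\pi)$. The payments $\pi^\top r_i$ cancel in any balanced exchange, so $W(S)-c(S)\le w(S)$. Since $w\ge0$, we get $v(S\cup\{a\})\le w(S)$ for all $S\subseteq U$. Taking $S=U$ gives $\Delta\ge0$, and taking $S=U\setminus T$ gives
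$$
w(T)\le g(T)+\Delta .
$$
Moreover, $x_i=\max\{\varepsilon,w_i-\Delta-\varepsilon\}\le w_i$.

Let $T\subseteq U$ be nonempty. If $x_i=\varepsilon$ for all $i\in T$, then $x(T)+\varepsilon\le g(T)$ by (4). Otherwise some $i\in T$ has $x_i=w_i-\Delta-\varepsilon$, and hence $x(T)+\varepsilon\le w(T)-\Delta\le g(T)$. Therefore (3) holds. Finally,
$$
x_a=w(U)-\Delta-x(U)\le|U|(\Delta+\varepsilon)-\Delta .
$$

b) The set $G_i=\{(r,t):r\in R_i,\ \inf u_i\le t+c_i\le u_i(r)\}$ is compact and convex. So is $K_i=\operatorname{conv}(G_i\cup\{(0,\varepsilon)\})$, and
$$
\max\{\varepsilon,\varphi_i(\pi)\}=\max\{t+\pi^\top r:(r,t)\in K_i\}.
$$
Since the product of the sets $K_i$ is compact and convex, the minimax theorem (Sion, 1958) yields
$$
v(N)+\inf_\pi\Delta(\pi)=\max\Big\{\sum_{i\in U}t_i:\ (r_i,t_i)\in K_i,\ \sum_{i\in U}r_i=0\Big\}.
$$
Write each component of an optimal solution as a convex combination of $(0,\varepsilon)$ and a point $(\bar r_i,\bar t_i)\in G_i$. This shows that the maximum is at most the value of the linear program
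$$
\max\Big\{\sum_{i\in U}\big[\xi_i\varepsilon+(1-\xi_i)(u_i(\bar r_i)-c_i)\big]:\ \sum_{i\in U}(1-\xi_i)\bar r_i=0,\ \xi\in[0,1]^U\Big\}.
$$

Take an optimal vertex $\xi$. As there are $m$ equations, the set $F=\{i:0<\xi_i<1\}$ has at most $m$ elements. Let $B=\{i:\xi_i=1\}$. The exchanges $(1-\xi_i)\bar r_i$ are feasible for $U\setminus B$, so $\sum_i(1-\xi_i)u_i(\bar r_i)\le W(U\setminus B)$. By (2), the value of the linear program is therefore at most
$$
W(U\setminus B)-c(U\setminus B)+\varepsilon|B|+\sum_{i\in F}\xi_i(\varepsilon+c_i)\le v(N\setminus B)+\varepsilon|B|+m\varepsilon+\bar c_m .
$$
It remains to note that $v(N\setminus B)+\varepsilon|B|\le v(N)$. This is trivial if $B=\emptyset$ and follows from (4) otherwise. ∎

*Proof of Theorem 1.* Part a) follows from Proposition 1 by taking the infimum over $\pi$.

Without fees, a) gives $m_a\le(m+1)|U|\varepsilon^*$. Each user receives at least $\varepsilon^*$ in the least core, so $|U|\varepsilon^*\le v(N)-m_a$. These two inequalities give b).

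Part c) is shown by the next example. ∎

**Example 1.** Fix $n\ge2$ and $\varepsilon,c\ge0$, not both zero, and put $q=(m+2)\varepsilon+mc$. Consider the Chain ESG with $n$ consumers of capacity $q$, who pay no fee. Each of the classes $U_1,\dots,U_m$ consists of two *large* users with capacity $(n-1)q$ and fee $c$. Then
$$
v(N)=nq-2mc\ge\varepsilon(n+2m+1)=\varepsilon|N|.
$$

Let $T\subseteq U$ be nonempty. If $T$ contains both large users of a class, or $|U\setminus T|\le1$, then $g(T)\ge v(N)\ge\varepsilon(|T|+1)$. Otherwise $T$ consists of $k$ consumers and $j\le m$ large users from distinct classes, and (5) gives
$$
g(T)=q\max\{k,1\}-jc\ge(m+2)\,\varepsilon\max\{k,1\}\ge\varepsilon(|T|+1).
$$
Equality holds when $k=1$ and $j=m$. Hence $\varepsilon^*=\varepsilon$.

Every user belongs to a set with $k=1$ and $j=m$, so (3) forces $x_i=\varepsilon$ for all $i\in U$. The least core is thus a single point, and
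$$
m_a=n\,[(m+1)\varepsilon+mc]-2m(\varepsilon+c).
$$
As $n\to\infty$, the ratio between $m_a$ and the right-hand side of (6) tends to 1. For $c=0$ the same holds for (7).

The case $\varepsilon=0$, $n\ge3$ of this example shows that no positive fraction can be guaranteed when there are fees. Just $2m$ users pay one, and yet the only core allocation gives everything to the aggregator. Concavity cannot be dropped either.

**Example 2.** Let $m=1$ and suppose that each user can send or receive one indivisible unit. A received unit is worth 1 and there are no fees, so $v(S\cup\{a\})=\lfloor|S|/2\rfloor$. If $|U|$ is odd, every user has zero marginal contribution, and therefore $m_a=v(N)$.

**Remark 1.** Suppose the sets $D_i$ are polytopes and the functions $f_i$ are linear. Dualizing the problems that define the $\varphi_i$ turns the minimization of $\Delta$ into one linear program of polynomial size. Once $\varepsilon^*$ is known, (8) then provides a least core allocation within the bounds of Theorem 1, with no enumeration of coalitions.

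**Remark 2.** Without fees, (6) gives $m_a(0)=0$, which recovers the competitive core allocation mentioned in the introduction. Since $x_i\le M^v(i)$ in the core, it follows that
$$
\sum_{i\in U}M^v(i)\ge v(N).\tag{9}
$$

## 5. The users' share in the nucleolus

Throughout this section the game is concave and has no fees. Then $g(T)=W(U)-W(U\setminus T)$ is nonnegative and monotonic, and the game is monotonic and balanced.

The first lemma is the known kernel condition for veto games (Arin and Feltkamp, 1997). We include its short proof.

**Lemma 1.** *a) For any $i\in U$,*
$$
\nu_i=\min\{g(T)-\nu(T):\ i\in T\subseteq U\}.\tag{10}
$$

*b) Any nonempty $B\subseteq U$ satisfies $\nu(B)+\max_{j\in B}\nu_j\le g(B)$. In particular, $0\le\nu_i\le M^v(i)/2$ for all $i\in U$.*

*c) If $T$ attains the minimum in (10), then $\nu_j\le\nu_i$ for all $j\in T$.*

*Proof.* Apply (1) to the players $i$ and $a$. The left-hand side is $-\nu_i$, because $\nu\ge0$ and coalitions without $a$ have worth zero. The right-hand side is the maximum of $\nu(T)-g(T)$ over $i\in T\subseteq U$. This proves a). Parts b) and c) follow by applying a) to each member of $B$ and of $T$, respectively. ∎

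The second lemma bounds the loss caused by a subset of $T$ in terms of the loss caused by $T$.

**Lemma 2.** *Let $(r_i)_{i\in U}$ be optimal for $W(U)$ and let $B\subseteq T\subseteq U$. Suppose that $\xi\in[0,1]^T$ and $\theta\in[0,1]$ satisfy $\xi_i=1$ for all $i\in B$ and $\sum_{i\in T}(\xi_i-\theta)r_i=0$. Then*
$$
g(B)\le\theta\,g(T)+\sum_{i\in T}(\xi_i-\theta)\,u_i(r_i).
$$

*Proof.* Let $(r_i')$ be optimal for $W(U\setminus T)$. Assign the exchange $(1-\xi_i)r_i$ to each $i\in T\setminus B$, and $(1-\theta)r_i+\theta r_i'$ to each $i\in U\setminus T$. These exchanges are feasible and add up to $(1-\theta)\sum_{i\in U}r_i=0$. Concavity gives
$$
W(U\setminus B)\ge(1-\theta)W(U)+\theta W(U\setminus T)-\sum_{i\in T}(\xi_i-\theta)u_i(r_i),
$$
which is the claim. ∎

### 5.1. The general case

Let $\rho_m$ be the infimum of $\nu(U)/v(N)$ over all concave ESGs with $m$ time steps, no fees and $v(N)>0$. Let $s_1=2$ and $s_{t+1}=s_1\cdots s_t+1$ define Sylvester's sequence $2,3,7,43,1807,\dots$ Finally, put
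$$
\delta_m=\big(816(m+2)\big)^{-3(m+2)2^{m+2}} .
$$

**Theorem 2.** *a) In a concave ESG with $m$ time steps and no fees, every player $i\in N$, including the aggregator, satisfies $\nu_i\ge\delta_m M^v(i)$.*

*b) For every $m\geq 1$,*
$$
\delta_m\le\rho_m\le\frac1{2(s_{m+1}-1)} .
$$
*In particular, $\log_2\log_2(1/\rho_m)=m+O(\log m)$.*

By Lemma 1 b), the loss caused by a group exceeds its reward by at least the reward of its best paid member. For a large group this margin looks negligible. However, every group contains a subgroup that is almost a scale model of it, and in which the best paid member is not negligible. The next lemma makes this precise; its proof is postponed to Section 6.

**Lemma 3.** *Let $d\ge1$ and $Q=(816(d+1))^{2^{d+1}}$. Let $T$ be a finite set, with weights $x_i>0$ and points $p_i\in\mathbb R^d$ such that $x(T)=1$ and $\sum_{i\in T}x_ip_i=0$. Then there exist a nonempty $B\subseteq T$ and $\xi\in[0,1]^T$ such that $\xi_i=1$ for all $i\in B$ and*
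$$
\sum_{i\in T}\xi_ix_ip_i=0,\qquad \sum_{i\in T}\xi_ix_i\le\big(1-Q^{-3d-3}\big)\Big(x(B)+\max_{i\in B}x_i\Big).
$$

*Proof of Theorem 2.* a) We first prove that
$$
\nu(T)\le(1-\delta_m)\,g(T)\qquad\forall\,T\subseteq U.\tag{11}
$$
Since $g$ is nonnegative and monotonic, we may assume that $T$ is nonempty and that $\nu_i>0$ for all $i\in T$. Let $(r_i)$ be optimal for $W(U)$, and for $i\in T$ put
$$
\zeta_i=(r_i,u_i(r_i))\in\mathbb R^{m+1},\qquad x_i=\frac{\nu_i}{\nu(T)},\qquad p_i=\frac{\zeta_i}{x_i}-\sum_{j\in T}\zeta_j .
$$
Lemma 3 applies with $d=m+1$, for which $Q^{-3d-3}=\delta_m$. Take the resulting $B$ and $\xi$, and set $\theta=\sum_{i\in T}\xi_ix_i\in[0,1]$ and $X=\max_{i\in B}x_i$.

The equation $\sum_i\xi_ix_ip_i=0$ reads $\sum_i(\xi_i-\theta)\zeta_i=0$. Hence Lemma 2 gives $g(B)\le\theta g(T)$. Together with Lemma 1 b), this yields
$$
\nu(T)\,(x(B)+X)\le g(B)\le\theta g(T)\le(1-\delta_m)\,(x(B)+X)\,g(T),
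$$
and (11) follows.

Now let $i\in U$ and let $T$ attain the minimum in (10). Then
$$
\nu_i=g(T)-\nu(T)\ge\delta_mg(T)\ge\delta_mM^v(i).
$$
For the aggregator, (11) with $T=U$ gives $\nu_a=g(U)-\nu(U)\ge\delta_mM^v(a)$.

b) The lower bound follows from a) and (9), and the upper bound is proved in Example 3. The asymptotic formula follows from the definition of $\delta_m$ and from $s_{m+1}-1\ge2^{2^{m-1}}$. The latter holds because $s_2-1=2$ and $s_{t+1}-1=s_t(s_t-1)$. ∎

**Example 3.** Put $P=s_{m+1}-1=s_1\cdots s_m$. An immediate induction gives $\sum_{t\le m}1/s_t=1-1/P$. For $n\ge2$, consider the Chain ESG without fees that has $n$ consumers of capacity $2P$. Each class $U_t$ with $t\le m$ consists of

- $2P/s_t$ *medium* users of capacity $s_t$, and
- $2Pn(n-1)+1$ *small* users of capacity $1/n$.

Each such class has total capacity $2Pn+1/n$. By (5), $v(N)=2Pn$ and
$$
g(T)=\max\Big\{\kappa(T\cap U_{m+1}),\ \max_{t\le m}\kappa(T\cap U_t)-\frac1n\Big\}.
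$$
Small users have zero marginal contribution, so the nucleolus gives them nothing.

Suppose $T$ contains exactly $k\ge1$ users that are not small. Let $\ell$ be the largest total capacity that these users have within a single class. Then $\ell$ is a positive integer and
$$
k\le\ell\Big(\sum_{t\le m}\frac1{s_t}+\frac1{2P}\Big)<\ell .
$$
Therefore $g(T)\ge\ell-1/n\ge(k+1)(1-1/n)$.

If $i$ is not small and $T$ attains the minimum in (10), then Lemma 1 c) gives $g(T)=\nu(T)+\nu_i\le(k+1)\nu_i$. Hence $\nu_i\ge1-1/n$.

The set $V$ of all medium users has $2(P-1)$ elements, so $\nu(V)\ge2(P-1)(1-1/n)$. For any consumer $i$ we have $g(V\cup\{i\})=2P$, and (10) yields $\nu(V)+2\nu_i\le2P$. Thus $\nu_i\le1+P/n$ and $\nu(V)\le2P$. It follows that
$$
\frac{\nu(U)}{v(N)}\le\frac{n+3P}{2Pn},
$$
and the right-hand side tends to $1/(2P)$ as $n\to\infty$.

For $m=1,\dots,5$ this limit equals $1/4$, $1/12$, $1/84$, $1/3612$ and $1/6526884$. In the same games $\varepsilon^*=0$, so $m_a=0$ by Remark 2. The least core therefore also contains an allocation that gives the whole benefit to the users.

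### 5.2. The separable case

A concave ESG is *separable* if each $R_i$ is a product of $m$ intervals and $u_i(r)=\sum_{t=1}^m u_{it}(r_t)$, with $u_{it}(0)=0$. Every concave game with a single time step is separable. In this class the guarantees do not deteriorate as the horizon grows.

**Theorem 3.** *Consider a separable ESG without fees.*

*a) $M^v(i)/4\le\nu_i\le M^v(i)/2$ for all $i\in U$.*

*b) $m_a\le\nu_a\le\frac34\,v(N)$.*

*c) The constant $3/4$ is optimal for $\nu_a$ for every $m\ge1$, and for $m_a$ for every $m\ge2$. In particular, $\rho_1=1/4$.*

*Proof.* a) We claim that
$$
2g(T)\ge\sum_{i\in T}M^v(i)\qquad\forall\,T\subseteq U.\tag{12}
$$
Both sides are additive over the time steps, so we may assume $m=1$. Let $(r_i)$ be optimal for $W(U)$, and split $T$ into $\{i\in T:r_i\ge0\}$ and $\{i\in T:r_i<0\}$.

If $S$ is one of these two parts and is nonempty, there are numbers $\theta_i\ge0$ with $\sum_{i\in S}\theta_i=1$ and $r_i=\theta_i\sum_{j\in S}r_j$ for all $i\in S$. Apply Lemma 2 to the sets $\{i\}\subseteq S$, with $\xi$ the indicator of $i$ and $\theta=\theta_i$. This gives
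$$
M^v(i)\le\theta_i\,g(S)+u_i(r_i)-\theta_i\sum_{j\in S}u_j(r_j).
$$
Summing over $i\in S$, we get $\sum_{i\in S}M^v(i)\le g(S)\le g(T)$. Adding the inequalities for the two parts proves (12).

Now let $T$ attain the minimum in (10). By (12) and Lemma 1 b),
$$
2\nu_i=g(T)-\nu(T\setminus\{i\})\ge\frac12\sum_{j\in T}M^v(j)-\frac12\sum_{j\in T\setminus\{i\}}M^v(j)=\frac12M^v(i).
$$
The upper bound is part of Lemma 1 b).

b) This follows from a) and (9), since $\nu$ belongs to the least core.

c) Idle time steps can be added without changing the game. Hence Example 3 with $m=1$ settles the claim for $\nu_a$, and Example 4 settles it for $m_a$. ∎

**Example 4.** Let $m=2$. There are $n\ge5$ consumers, each of whom can consume up to 2 units at each step, with unit value. Each step has its own two producers, of capacity $2(n-1)$ each. Then $v(N)=4n$.

If $T$ contains both producers of some step, then $g(T)\ge2n\ge n+5\ge|T|+1$. Otherwise, $g(T)=2|T|$ if $T$ contains no consumer, and $g(T)=4k$ if it contains $k\ge1$ consumers.

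Thus (4) holds with $\varepsilon=1$. Equality holds whenever $T$ consists of one consumer and one producer for each step. As in Example 1, every user receives exactly 1 in the least core. Therefore $m_a=3n-4$, and $m_a/v(N)\to3/4$.

## 6. Proof of the rounding lemma

The weights in Lemma 3 may have widely different magnitudes. The following pigeonhole argument selects subsets with prescribed proportions, up to an error that is small compared with the largest *selected* weight.

**Lemma 4.** *Let $\alpha_1,\dots,\alpha_l\in(0,1]$, with $l\geq 1$, and $H=\prod_{j=1}^l(17/\alpha_j)$. Let $E_1,\dots,E_l$ be disjoint finite sets whose elements have weights $0<x_i\le\omega$, and assume $x(E_j)\ge2H\omega$ for all $j$. Then there exist $B_j\subseteq E_j$, not all empty, such that*
$$
X=\max\{x_i:i\in B_1\cup\dots\cup B_l\}\quad\text{and}\quad\lambda=\max_j\frac{x(B_j)}{\alpha_j}
$$
*satisfy $\lambda\le3HX$ and $x(B_j)/\alpha_j\ge\lambda-X/4$ for all $j$.*

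*Proof.* List each $E_j$ by nonincreasing weight. Represent its elements by consecutive intervals of lengths $x_i/\alpha_j$, closed on the left and open on the right, starting from 0. Each list covers $[0,2H\omega)$. For $t$ in this range, let $Y(t)$ be the largest weight among the $l$ elements whose intervals contain $t$. The function $Y$ is nonincreasing and takes finitely many values, all positive.

Set $t_0=0$ and $t_{k+1}=t_k+HY(t_k)$, continuing as long as $Y(t_{k+1})\le Y(t_k)/2$. A geometric sum shows that all the points generated are smaller than $2H\omega$. The process must stop, so $Y(t_{k+1})>Y(t_k)/2$ for some $k$.

Put $y=Y(t_k)$ and $I=[t_k,t_{k+1}]$, an interval of length $Hy$. All elements whose intervals meet $I$ have weight at most $y$. In some list $j_0$, they all have weight greater than $y/2$.

The intervals of list $j_0$ that meet $I$ have length at most $y/\alpha_{j_0}$. Hence the number of left endpoints of this list that lie in $I$ is at least
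$$
\lfloor H\alpha_{j_0}\rfloor>\prod_{j\ne j_0}\frac{17}{\alpha_j}.
$$
For such an endpoint $\tau$, let $o_j(\tau)\in[0,y/\alpha_j)$ be its distance from the left endpoint of the interval of list $j$ that contains it. Note that $o_{j_0}(\tau)=0$. For $j\ne j_0$, split $[0,y/\alpha_j)$ into $\lceil16/\alpha_j\rceil\le17/\alpha_j$ pieces of length at most $y/16$. By the pigeonhole principle, two of the endpoints $\tau<\tau'$ satisfy $|o_j(\tau)-o_j(\tau')|\le y/16$ for all $j$.

Let $B_j$ consist of the elements of list $j$ whose intervals make up $[\tau-o_j(\tau),\ \tau'-o_j(\tau'))$. Then $x(B_j)/\alpha_j$ differs from $\tau'-\tau$ by at most $y/16$. The set $B_{j_0}$ contains the element whose interval starts at $\tau$, so $X>y/2$. Therefore
$$
\lambda-\frac{x(B_j)}{\alpha_j}\le\frac y8\le\frac X4,\qquad\lambda\le Hy+\frac y{16}\le3HX .\qquad∎
$$

*Proof of Lemma 3.* If all the $p_i$ vanish, take any singleton as $B$ and its indicator as $\xi$. Otherwise we may assume that the $p_i$ span $\mathbb R^d$, since the statement in a smaller dimension is stronger.

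Put $\beta=816(d+1)$ and $\omega=Q^{-3d-2}$. If some $x_i>\omega$, then $B=T$ and $\xi\equiv1$ work, because $1\le(1-\omega/Q)(1+\omega)$. From now on, assume $x_i\le\omega$ for all $i$.

*Step 1: choice of coordinates.* Let $Z=\{\sum_i\sigma_ix_ip_i:\sigma\in[-1,1]^T\}$. Choose $d$ points of $Z$ whose determinant has maximum absolute value, and use them as the basis of $\mathbb R^d$ (an Auerbach basis). Let $\|\cdot\|$ be the $\ell_1$ norm in these coordinates. Cramer's rule gives $Z\subseteq[-1,1]^d$, and hence
$$
\sum_{i\in T}x_i\|p_i\|\le d.\tag{13}
$$

The set $Z$ is convex and symmetric, so it contains the unit ball. Since $\sum_ix_ip_i=0$, every $w\in\mathbb R^d$ can be written as $\sum_i\|w\|(1+\sigma_i)x_ip_i$ with $\sigma\in[-1,1]^T$.

Suppose that $B\subseteq T$ satisfies $\sum_{i\in B}x_i\|p_i\|\le1/4$. Then the terms with $i\in B$ add up to a vector of norm at most $\|w\|/2$. Represent this vector in the same way and iterate. Summing the geometric series gives
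$$
w=\sum_{i\in T\setminus B}\eta_ix_ip_i\qquad\text{with }0\le\eta_i\le4\|w\|.\tag{14}
$$

*Step 2: reduction to a few clusters.* By (13), the indices with $\|p_i\|>2dQ$ have total weight at most $1/(2Q)$. Partition $[-2dQ,2dQ]^d$ into cubes of side $1/(dQ)$, and group the other indices into *clusters* according to the cube that contains $p_i$. There are at most $(4d^2Q^2)^d\le Q^{3d}/2$ clusters, and the points of each have mutual distances at most $1/Q$.

Call a cluster *heavy* if its weight is at least $h=Q\omega=Q^{-3d-1}$. Let $A$ be the set of indices that lie in no heavy cluster. Then $x(A)\le1/Q$.

Apply Carathéodory's theorem to the weighted barycenters of the heavy clusters. We obtain distinct heavy clusters $E_1,\dots,E_k$ with $k\le d+1$ and barycenters $\bar p_1,\dots,\bar p_k$, and numbers $\alpha_1\ge\dots\ge\alpha_k>0$, such that
$$
x(A)+\sum_{j=1}^k\alpha_j=1,\qquad\sum_{i\in A}x_ip_i+\sum_{j=1}^k\alpha_j\bar p_j=0.\tag{15}
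$$

*Step 3: choice of $B$.* Let $H_0=1$ and $H_j=17H_{j-1}/\alpha_j$ for $1\le j\le k$. Let $l$ be the smallest index in $\{0,\dots,k\}$ such that $\sum_{j>l}\alpha_j\le1/(48H_l)$. Since $\sum_j\alpha_j\ge1/2$, we have $l\ge1$.

For $0\le j<l$, minimality gives $\alpha_{j+1}>1/(48(d+1)H_j)$, so that $\beta H_{j+1}\le(\beta H_j)^2$. Therefore $H=H_l$ satisfies
$$
\beta H\le\beta^{2^l}\le Q,\qquad x(A)+\sum_{j>l}\alpha_j\le\frac1Q+\frac1{48H}\le\frac1{24H}.\tag{16}
$$

Since $x(E_j)\ge Q\omega\ge2H\omega$, Lemma 4 applies to $E_1,\dots,E_l$. It provides $B_1,\dots,B_l$, $X$ and $\lambda$. Set $B_j=\emptyset$ for $j>l$ and $B=\bigcup_jB_j$. Then
$$
x(B)\le\lambda\le3HX\le3H\omega\le h/4.\tag{17}
$$

*Step 4: choice of $\xi$.* Define
$$
\xi_i'=\begin{cases}
1& i\in B,\\
\lambda& i\in A,\\
(\lambda\alpha_j-x(B_j))\,/\,x(E_j\setminus B_j)& i\in E_j\setminus B_j,\ 1\le j\le k,\\
0&\text{otherwise.}
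\end{cases}
$$
By the definition of $\lambda$ and by (17), we have $0\le\xi_i'\le1/3$ outside $B$.

Moreover, $\sum_{i\in E_j}\xi_i'x_i=\lambda\alpha_j$ for each $j$, and $\|p_i-\bar p_j\|\le1/Q$ for $i\in E_j$. Hence (15) shows that $\sum_i\xi_i'x_i=\lambda$, and that $w=-\sum_i\xi_i'x_ip_i$ has norm at most $\lambda/Q$.

By (17), $\sum_{i\in B}x_i\|p_i\|\le2dQ\cdot h/4\le1/4$, so (14) applies to $w$. Put $\xi_i=\xi_i'+\eta_i$ outside $B$ and $\xi_i=1$ on $B$. As $\eta_i\le4\lambda/Q\le1/Q$, we get $\xi\in[0,1]^T$. By construction, $\sum_i\xi_ix_ip_i=0$ and $\sum_i\xi_ix_i\le\lambda+4\lambda/Q$.

It remains to estimate the last quantity. Lemma 4 and (15)–(17) give
$$
\lambda-x(B)=\lambda\Big(x(A)+\sum_{j>l}\alpha_j\Big)+\sum_{j\le l}\big(\lambda\alpha_j-x(B_j)\big)\le\frac X8+\frac X4,
$$
and also $4\lambda/Q\le12X/\beta\le X/8$. Thus $\sum_i\xi_ix_i\le x(B)+X/2$. Finally, $x(B)+X\le4HX\le QX/2$, and therefore
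$$
\sum_{i\in T}\xi_ix_i\le\Big(1-\frac1Q\Big)\big(x(B)+X\big),
$$
which implies the required inequality. ∎

## 7. Conclusions

In a concave energy community without fees, the fraction of the benefit that maximal stability transfers to the aggregator is bounded away from one in terms of the time horizon alone. The least core always allows the users to keep $1/(m+2)$ of the benefit, and no larger fraction can be promised. The nucleolus guarantees them one quarter when the time steps are independent, but only a doubly exponentially small fraction when storage links the steps. This gives quantitative support to the proposal of Bigi et al. (2025) to select an allocation within the least core by criteria other than further stability.

The exact value of $\rho_m$ is determined here only for $m=1$, and no attempt has been made to optimize $\delta_m$. Whether $\rho_m=1/(2(s_{m+1}-1))$ for every $m$ remains open.
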